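# Adaptive minimax rates for one-pass SGD with random features under concentrated differential privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernel least squares regression with bounded outputs and bounded random features, under a source condition with exponent $r$ and a capacity condition with exponent $\alpha$. We construct a stochastic gradient descent (SGD) algorithm that uses each of the $n$ records at most once, satisfies $\mu^2/2$-zero-concentrated differential privacy, and is given neither $r$ nor $\alpha$. Suppose that $2r+\alpha>1$, that $n^{\gamma-1}\le\mu\le1$ for a fixed $\gamma>0$, and that enough features are used. Then its expected excess error is of order
$$n^{-\frac{2r}{2r+\alpha}}+(n\mu)^{-\frac{4r}{2r+\alpha+1}},$$
with no logarithmic factor. In the worst case over kernels, this matches a lower bound for all private algorithms, even those that know both exponents. In this range, therefore, the restriction to one pass and the adaptation to unknown regularity together cost only a constant factor.

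**Keywords:** learning theory, differential privacy, stochastic gradient descent, random features, adaptation.

## §1 Introduction

SGD with random features [23] is a cheap way to train a kernel predictor. It also suits sensitive data, because the predictor is a weight vector that lists no training points. Wang and Guo [27] made this method differentially private by perturbing its last iterate, and derived convergence rates under source and capacity conditions.

Their work leads to the question of whether the method can keep its advantages once it is private. Their rates are slower than the non-private ones. Their algorithm makes a growing number of passes over the data. Its step size and stopping time depend on unknown exponents, and choosing them from the data also consumes privacy. We show that these three losses can be removed together, under the conditions of Theorem 1 below.

Let $\mathcal X$ be a separable metric space and $\rho$ a distribution on $\mathcal X\times[-1,1]$. Let $f_\rho(x)=\mathbb E[y\mid x]$, and let $\|\cdot\|_\rho$ be the norm of $L^2_{\rho_{\mathcal X}}$. The generalization error $\mathcal E(f)=\int(f(x)-y)^2d\rho$ satisfies
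$$\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|_\rho^2 .$$
The data are $n\ge2$ independent records drawn from $\rho$. The kernel and the random feature map are
$$K(x,x')=\int\psi(x,\nu)\psi(x',\nu)\,d\pi(\nu),\qquad \phi(x)=M^{-1/2}\big(\psi(x,\nu_1),\dots,\psi(x,\nu_M)\big)^\top . \tag{1}$$
Here $\psi$ is measurable, $|\psi|\le1$, and the $\nu_i$ are drawn independently from $\pi$. Other known bounds on $y$ and $\psi$ reduce to these by rescaling.

Two datasets are neighbors if they differ in one record.

**Definition 1** ([5]). An algorithm is *$\mu$-private*, or $\mu^2/2$-zero-concentrated differentially private, if for all neighbors and all $a>1$ the Rényi divergence of order $a$ between its two output laws is at most $a\mu^2/2$.

**Lemma 1.1** ([5]).

1. The divergence of order $a$ between Gaussian laws with means $u,u'$ and common covariance $\Sigma$ is $\frac a2\|\Sigma^{-1/2}(u-u')\|^2$.
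2. Bounds on Rényi divergences are preserved by post-processing and by mixing with common weights.
3. A $(\mu,0)$-differentially private algorithm is $\mu$-private.
4. A $\mu$-private algorithm is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-differentially private for every $\delta\in(0,1)$.

We take $0<\mu\le1$. Put $\ell=\lceil\log_2n\rceil$, and let $[u]_H$ be the projection of $u$ onto $[-H,H]$. A *run with parameters $(T,\eta,H)$* reads the next $T$ unused records, starts from $w_0=0$, and iterates
$$w_{t+1}=w_t-\eta\big([\langle w_t,\phi(x_t)\rangle]_H-y_t\big)\phi(x_t),\qquad 0\le t<T. \tag{2}$$

The first algorithm trains a private predictor with a given step size.

---

**Algorithm 1.** Averaged SGD with correlated noise

**Input:** initial vector $w_0$, step size $\eta$, and $T$ unused records, where $T$ is a power of two.

1. Put $\sigma=8\eta/\mu$. For every dyadic interval $I\subseteq\{0,\dots,T-1\}$ of length $2^{-d}T$, draw an independent centered Gaussian vector $b_I$ with covariance $(d+1)^2\sigma^2I_M$. Put $Z_t=\sum_{I\ni t}b_I$.
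2. For $0\le t<T$, set $w_{t+1}=w_t-\eta\big([\langle w_t+Z_t,\phi(x_t)\rangle]_2-y_t\big)\phi(x_t)$.

**Output:** $\hat f(x)=\big[\langle T^{-1}\sum_{t<T}(w_t+Z_t),\phi(x)\rangle\big]_1$.

---

The second algorithm chooses the inputs of the first. At each time scale it releases a few scalars, which measure how far SGD moves, how large its iterate is, and how many directions it has fitted.

---

**Algorithm 2.** Adaptive private SGD with random features

**Input:** $n$ records, the feature map $\phi$, and $\mu$.

1. If $n\mu<4\ell^{12}$, output $0$. Otherwise let $J$ be the largest integer with $2^J\le n\mu/\ell^{12}$, and let $T$ be the largest power of two not exceeding $n/4$. Put
$$B=6\ell+1,\quad m=\Big\lfloor\frac n{10B\ell}\Big\rfloor,\quad \tau_j=2^j,\quad\eta_j=\frac{\tau_j}m,\quad\kappa_j=\frac1n+\frac{\tau_j}{(n\mu)^2},\quad H_0=4 .$$

2. For $j=0,\dots,J$, repeat (a) and (b) $B$ times, with unused records and fresh randomness, and then perform (c).

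   (a) Make two runs $(w_t)$ and $(w'_t)$ with parameters $(2m,\eta_j,H_j)$. Put $\Delta=w_{2m}-w_m$ and $\Delta'=w'_{2m}-w'_m$. Draw independent centered Gaussians $b_1,b_2,b_3$ with standard deviation $9\eta_jH_j/\mu$. Record
$$\tilde E=\frac{(\|\Delta+\Delta'\|+b_1)^2-(\|\Delta-\Delta'\|+b_2)^2}{4\tau_j},\qquad\tilde D=\|w_{2m}\|+b_3 .$$

   (b) Draw a secret standard Gaussian vector $z_0\in\mathbb R^M$. Over $m$ records iterate $z_{t+1}=z_t-\eta_j\langle z_t,\phi(x_t)\rangle\phi(x_t)$, and put $Q=\langle z_0,z_0-z_m\rangle$. With $U$ uniform on $[0,1)$, let
$$\iota=\big\lfloor\log_2(\ell^{10}+\min\{Q_+,n\})+U\big\rfloor .$$
With probability $1/20$, replace $\iota$ by a uniform element of $\{0,\dots,\ell+1\}$. Record $\tilde N=2^\iota$.

   (c) Let $\hat E_j,\hat D_j,\hat N_j$ be the medians of the recorded values. Put $H_{j+1}=2H_j$ if $\hat D_j>H_j/16$, and $H_{j+1}=H_j$ otherwise.

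3. Among the pairs $0\le k\le j\le J$ with $\tau_kH_k\le\tau_j$, choose $(\hat k,\hat\jmath)$ minimizing
$$\sum_{i=k}^J\min\{1,\tau_i/\tau_j\}\hat E_i+\hat N_j\kappa_j .$$

4. Make a run with parameters $(T,2\tau_{\hat k}/T,H_{\hat k})$. Starting from its last iterate, apply Algorithm 1 with $\eta=\tau_{\hat\jmath}/T$.

**Output:** the resulting predictor $\hat f_{priv}$.

---

Section 2 states the results and compares them with earlier work. Section 3 gives the error decomposition and the technical estimates. Section 4 proves the convergence rates, the privacy guarantee and the lower bound.

## §2 Main results

Let $L$ be the integral operator of $K$ on $L^2_{\rho_{\mathcal X}}$, and let $\mathcal N(\lambda)=\operatorname{Tr}(L(L+\lambda I)^{-1})$.

**Assumption 2.1.** For some $r>0$ and $R>0$, we have $f_\rho=L^rg_\rho$ with $\|g_\rho\|_\rho\le R$.

**Assumption 2.2.** For some $0<\alpha\le1$ and $C_0>0$, we have $\mathcal N(\lambda)\le C_0\lambda^{-\alpha}$ for all $\lambda>0$.

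When $r<1/2$, the target need not belong to the reproducing kernel Hilbert space. Define
$$\lambda_*=\max\Big\{n^{-\frac1{2r+\alpha}},\,(n\mu)^{-\frac2{2r+\alpha+1}}\Big\},\qquad
\theta=\begin{cases}1,&r\le\frac12,\\ 1+\alpha(2r-1),&\frac12<r\le1,\\ 2r,&r>1.\end{cases}$$

**Theorem 1** (Adaptive rates). *Let Assumptions 2.1 and 2.2 hold with $2r+\alpha>1$. Suppose that $n^{\gamma-1}\le\mu\le1$ for some $\gamma>0$, and that $M\ge30\lambda_*^{-\theta}\log n$. Then*
$$\mathbb E\big[\mathcal E(\hat f_{priv})-\mathcal E(f_\rho)\big]\le c\Big(n^{-\frac{2r}{2r+\alpha}}+(n\mu)^{-\frac{4r}{2r+\alpha+1}}\Big). \tag{3}$$
*The constant $c$ depends only on $r,\alpha,R,C_0,\gamma$, none of which is an input of the algorithm.*

The number of features has no upper restriction. Since $\theta<2r+\alpha$, the single choice $M=n$ serves every admissible pair $(r,\alpha)$ for large $n$.

The next result needs neither assumption. For fixed features, let $\mathcal N_M$ be the effective dimension of the kernel $\langle\phi(x),\phi(x')\rangle$, and put
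$$\mathcal A_M(\lambda)=\min_w\big\{\|\langle w,\phi(\cdot)\rangle-f_\rho\|_\rho^2+\lambda\|w\|^2\big\}.$$

**Theorem 2** (Oracle inequality). *There is an absolute constant $c$ such that, for every $\rho$ on $\mathcal X\times[-1,1]$, every fixed feature map with $\|\phi(x)\|\le1$, and every $\lambda\in[\ell^{12}/(n\mu),1/4]$,*
$$\mathbb E\|\hat f_{priv}-f_\rho\|_\rho^2\le c\Big\{\mathcal A_M(\lambda)+\big(\mathcal N_M(\lambda)+\ell^{10}\big)\Big(\frac1n+\frac1{\lambda n^2\mu^2}\Big)\Big\}.$$

**Theorem 3** (Privacy guarantee and cost). *For $0<\mu\le1$ and every feature map with $\|\phi(x)\|\le1$, Algorithm 2 is $\mu$-private on $(\mathcal X\times[-1,1])^n$. It reads the records in order and uses each in at most one update. It needs $O(nM)$ arithmetic operations, random draws and evaluations of $\psi$, and it stores $O(M\log n)$ numbers.*

**Theorem 4** (Lower bound). *There is a kernel of the form (1) with the following property. Let $r>0$, $0<\alpha\le1$, $2r+\alpha\ge1$ and $n\mu\ge1$. For every $\mu$-private estimator $\hat f$, some $\rho$ satisfying Assumptions 2.1 and 2.2 with $R=C_0=1$ has $\mathbb E\|\hat f-f_\rho\|_\rho^2\ge\lambda_*^{2r}/128$.*

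Theorems 1 and 2 are proved in subsection 4.1, Theorem 3 in subsection 4.2, and Theorem 4 in subsection 4.3.

The first term of (3) is the non-private minimax rate. It dominates when $\mu\ge n^{-(2r+\alpha-1)/(4r+2\alpha)}$. Up to logarithms, the bound in [27] is
$$n^{-\frac{2r}{2r+\alpha}}+\epsilon^{-2}n^{-\frac{4r+3\alpha-4-2r\alpha}{2r+\alpha}}$$
under $(\epsilon,\delta)$-privacy, for $\frac12<r\le1$ and $\frac{4-4r}{3-2r}<\alpha<1$. For example, take $r=1$, $\alpha=1/2$ and a fixed privacy level. That bound is $n^{-1/5}$ after $n^{6/5}$ iterations, while (3) is $n^{-4/5}$ after at most $n$. The order of the number of features used in [27] suffices for Theorem 1.

The closest statistical result is that of Lee, Park and Ahn [18], who obtain minimax rates for private kernel regression with Gaussian process features. Their algorithm perturbs and inverts an $M\times M$ matrix and takes the regularization parameter as an input. Their bounds for its Fourier feature version are suboptimal. The contribution of Theorem 1 is to reach the optimal order in one pass, with any bounded random features, and without knowing the regularity. Chen, Li, Rakhlin and Simchi-Levi [8] characterize private linear regression for individual designs, up to factors depending on the dimension. Private algorithms with linear gradient complexity are known for smooth convex losses [12] and for finite-dimensional sub-Gaussian regression [26]. Correlated noise was used for private learning in [15], and [9] analyzes its stationary error in linear regression. To our knowledge, none of these works yields (3) in one pass, even with known exponents.

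The usual ways of tuning privately lose accuracy. Splitting the data or the privacy budget among $\log n$ candidates costs logarithmic factors; see [7] for the method and [17] for adaptive density estimation. In federated density estimation a cost of adaptation is unavoidable [6]. Private selection [19] avoids the splitting but needs a private score. A noisy validation loss has error of order $1/(n\mu)$, which exceeds the second term of (3) when $2r>1+\alpha$. Algorithm 2 releases no candidate predictor. It uses the fact that a released scalar carries the noise of one direction, whereas a predictor carries the noise of about $\mathcal N_M(\lambda)$ directions. This is why the logarithms in Theorem 2 are added to the effective dimension and do not multiply it.

Several ingredients are borrowed. The dyadic noise comes from [11], and scales depending on the level appear in [2]. The clipped update is that of GLM-tron [16], and its stability is proved as in [13]. The analysis of averaging follows the approach of [10], and the feature estimates follow [21, 24]. We also use random trace estimation [14], cross products for estimating a quadratic functional [3], and balancing against an estimated effective dimension [4].

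The results have the following limitations.

- Optimality is in the worst case over kernels and designs. Additional structure can change the private rate [18].
- The range $2r+\alpha\le1$ is not covered by Theorem 1.
- For $(\epsilon,\delta)$-privacy with $\epsilon\le1$ and $\delta\le1/e$, one can take $\mu=\epsilon/(2\sqrt{\log(1/\delta)})$. We do not claim that the resulting dependence on $\delta$ is optimal.
- The powers of $\ell$ in Algorithm 2 are not optimized, so its guarantees are informative only for very large $n$. Algorithm 1 needs only the milder condition of Proposition 4.1.

## §3 Preliminaries

Except in Lemma 3.5 and the proof of Theorem 1, the features are fixed and $\lesssim$, $\asymp$ hide absolute constants. In the error bounds we may assume that $n$ is large, since $\|\hat f_{priv}-f_\rho\|_\rho^2\le4$.

Define $S:\mathbb R^M\to L^2_{\rho_{\mathcal X}}$ by $Sw=\langle w,\phi(\cdot)\rangle$, and put $C=S^*S$ and $L_M=SS^*$. The eigenvalues $s_1,\dots,s_M$ of $C$ sum to at most one. Let $\omega$ be the spectral measure of $f_\rho$ for $L_M$, so that $\langle f_\rho,F(L_M)f_\rho\rangle_\rho=\int F\,d\omega$. It is supported on $[0,1]$ and has mass at most one. For $\tau,\tau'>0$ put
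$$N(\tau)=\sum_i\min\{1,\tau s_i\},\qquad D(\tau)^2=\int\frac{\min\{1,\tau s\}^2}s\,d\omega,$$
$$A(\tau)=\int\frac{d\omega}{1+\tau s},\qquad G(\tau',\tau)=\int\frac{e^{-\tau's}}{1+\tau s}\,d\omega,\qquad W(\tau)^2=1+\tau A(\tau).$$
Integrands are extended to $s=0$ by continuity.

The functions $N,D,W$ are nondecreasing, and each at most doubles when $\tau$ doubles. The function $A$ is nonincreasing, and $A(\tau)\le2A(2\tau)$. Also $D^2\le2W^2$ and $N(\tau)\le\min\{\tau,2\mathcal N_M(1/\tau)\}$. The ridge identity
$$\min_w\big\{\|Sw-f\|_\rho^2+\|w\|^2/\tau\big\}=\langle f,(I+\tau L_M)^{-1}f\rangle_\rho \tag{4}$$
shows that $A(\tau)=\mathcal A_M(1/\tau)$. Finally, the inequality $1\le2e^{-\tau's}+2(1-e^{-\tau's/2})^2$ gives
$$W(\tau)^2\le1+2D(\tau')^2+2\tau G(\tau',\tau). \tag{5}$$

### 3.1 Error decomposition

Write $\phi_t=\phi(x_t)$. We compare both algorithms with the *linear recursion*
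$$w_0=0,\qquad w_{t+1}=w_t-\eta\big(\langle w_t+Z_t,\phi_t\rangle-\tilde y_t\big)\phi_t,\qquad 0\le t<T\le n. \tag{6}$$
Here $\eta\le1/2$, and $\tilde y_t$ is a fixed function of the record $(x_t,y_t)$ with $|\tilde y_t|\le2$. The sequence $Z_t$ is either zero or the noise of Algorithm 1, with $Z_T=0$. When $Z=0$ and $\tilde y=y$, we call (6) the *linear run*.

Let $\mathcal F_t$ be generated by all the noise and by the records before time $t$. Let $\zeta_t$ be the vector $(\tilde y_t-\langle w_t+Z_t,\phi_t\rangle)\phi_t$ minus its conditional mean given $\mathcal F_t$. With $\Lambda=I-\eta C$ and $\bar w_t=\mathbb Ew_t$, solving (6) gives
$$w_t+Z_t-\bar w_t=\Big(Z_t-\eta C\sum_{u<t}\Lambda^{t-1-u}Z_u\Big)+\eta\sum_{u<t}\Lambda^{t-1-u}\zeta_u. \tag{7}$$
The two terms are the privacy error and the sampling error.

For the linear run, $\bar w_t=\eta\sum_{u<t}\Lambda^uS^*f_\rho$. Hence
$$f_\rho-S\bar w_t=(I-\eta L_M)^tf_\rho,\qquad\|\bar w_t-\bar w_u\|^2=\int\frac{((1-\eta s)^u-(1-\eta s)^t)^2}s\,d\omega. \tag{8}$$
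We will use the elementary bounds
$$\tfrac12\min\{1,\eta ts\}\le1-(1-\eta s)^t\le\min\{1,\eta ts\}. \tag{9}$$
They imply $D(\eta t)/2\le\|\bar w_t\|\le D(\eta t)$.

### 3.2 Technical estimates

**Lemma 3.1.** *Let $\eta\ell\le c_0$ for a small absolute constant $c_0$. In (6), suppose that $\|\bar w_t\|\le W_0$ and that each coordinate of $Z_t$ has variance at most $\bar\sigma^2$, for all $t\le T$. Then for every $t\le T$ and every fixed $a$ with $\|a\|\le1$,*
$$\|\langle w_t+Z_t-\bar w_t,a\rangle\|_{L^\ell}\lesssim\sqrt\ell\,\big(\bar\sigma+\sqrt\eta\,(1+W_0)\big). \tag{10}$$
*Moreover, let $H\ge\max\{4,2D(\eta T)\}$. With probability at least $1-n^{-8}$, the run with parameters $(T,\eta,H)$ coincides with the linear run and satisfies $\|w_T\|\ge D(\eta T)/2-H/64$.*

*Proof.* We use Theorem 4.1 of [22]: for martingale differences $X_u$ and $p\ge2$,
$$\Big\|\sum X_u\Big\|_{L^p}\lesssim\sqrt p\,\Big\|\sum\mathbb E[X_u^2\mid\mathcal F_u]\Big\|_{L^{p/2}}^{1/2}+p\,\big\|\max_u|X_u|\big\|_{L^p}.$$
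Let $\beta_t$ be the supremum of the left side of (10) over $a$ and over times up to $t$.

In an eigenbasis of $C$, the first term of (7) has independent centered Gaussian coordinates. Their standard deviations are at most $2\bar\sigma$, because $\eta s\sum_k(1-\eta s)^k\le1$. This term therefore contributes at most $2\bar\sigma\sqrt\ell$.

For the second term, put $a_u=\Lambda^{t-1-u}a$, $X_u=\eta\langle a_u,\zeta_u\rangle$ and $\beta=2+W_0+\beta_{t-1}$. For $u<t$ and any fixed record, the residual $\tilde y-\langle w_u+Z_u,\phi(x)\rangle$ has $L^\ell$ norm at most $\beta$. Minkowski's integral inequality gives
$$\Big\|\sum\mathbb E[X_u^2\mid\mathcal F_u]\Big\|_{L^{\ell/2}}\le\eta^2\beta^2\sum_u\langle a_u,Ca_u\rangle\le\eta\beta^2 .$$
Also $\|\max_u|X_u|\|_{L^\ell}\le n^{1/\ell}\,2\eta\beta\le4\eta\beta$. Thus
$$\beta_t\le2\bar\sigma\sqrt\ell+c\sqrt{\eta\ell}\,(2+W_0+\beta_{t-1}).$$
If $c\sqrt{c_0}\le1/2$, induction proves (10).

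For the last assertion, take $Z=0$ and $W_0=H/2$. Apply (10) at each time $t<T$ with $a=\phi_t$, which is independent of $w_t$. Apply it also at time $T$, with $a$ a unit vector in the direction of $\bar w_T$. By Markov's inequality, each of these variables exceeds $H/64$ in absolute value with probability at most $(c'\sqrt{c_0})^\ell\le n^{-10}$. If none does, no prediction is clipped and the lower bound on $\|w_T\|$ holds. □

**Lemma 3.2.** *For the linear run with $\tau=\eta T$, the covariance $\Gamma_t$ of $w_t$ satisfies, for $t\le T$,*
$$\|\Gamma_t\|\lesssim\eta W(\tau)^2,\qquad\operatorname{Tr}\Gamma_t\lesssim\eta\big(N(\tau)+W(\tau)^2\big).$$

*Proof.* Write $w_t=u_t+v_t$, where $u_t$ and $v_t$ solve (6) with $Z=0$ and with labels $f_\rho(x)$ and $y-f_\rho(x)$ respectively. Then $\Gamma_t\preceq2\operatorname{Cov}(u_t)+2\mathbb Ev_tv_t^\top$.

Suppose that $\mathbb Ev_iv_i^\top\preceq I$ for $i<t$. Since $\operatorname{Var}(y\mid x)\le1$, the corresponding differences satisfy $\mathbb E\zeta_i\zeta_i^\top\preceq2C$. By (7),
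$$\mathbb Ev_tv_t^\top\preceq2\eta^2\sum_{k<t}\Lambda^{2k}C .$$
The right side has eigenvalues at most $2\eta\min\{1,\tau s_i\}\le1$, which completes the induction. Its norm is at most $2\eta$ and its trace is at most $2\eta N(\tau)$.

Next fix $w$, and put $h=Sw-f_\rho$ and $e_t=\langle u_t,\phi_t\rangle-f_\rho(x_t)$. Since $\eta\le1/2$,
$$\|u_{t+1}-w\|^2\le\|u_t-w\|^2-2\eta e_t(e_t-h(x_t))+\eta^2e_t^2\le\|u_t-w\|^2-\eta e_t^2+2\eta h(x_t)^2 .$$
Summing and minimizing over $w$ gives $\eta\sum_{t<T}\mathbb Ee_t^2\le2\tau A(\tau)$. By (7), $\operatorname{Tr}\operatorname{Cov}(u_t)\le\eta^2\sum_{i<t}\mathbb Ee_i^2\le2\eta\tau A(\tau)$. □

**Lemma 3.3.** *In step 2(b) at scale $j$, we have $N(\tau_j)/2\le\mathbb EQ\le N(\tau_j)$ and $\operatorname{Var}Q\le6\,\mathbb EQ$.*

*Proof.* Put $\eta=\eta_j$. Let $P$ be the product of the $m$ contractions $I-\eta\phi_t\phi_t^\top$, so that $Q=z_0^\top(I-P)z_0$. Then $\mathbb EQ=\operatorname{Tr}(I-\Lambda^m)$, and (9) gives the first claim. Since $\|P\|_F^2\le M$,
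$$\operatorname{Var}(Q\mid P)\le2\|I-P\|_F^2\le4\operatorname{Tr}(I-P).$$

It remains to bound the variance of $\mathbb E[Q\mid P]=\operatorname{Tr}(I-P)$. Let $P_{>t}$ be the product of the factors after time $t$. Removing factor $t$ changes $\operatorname{Tr}P$ by at most $\eta\|P_{>t}\phi_t\|$. Moreover,
$$\eta\|P_{>t}\phi_t\|^2\le\|P_{>t}\|_F^2-\|P_{>t}(I-\eta\phi_t\phi_t^\top)\|_F^2 .$$
The right sides sum to $M-\|P\|_F^2\le2\operatorname{Tr}(I-P)$. The Efron–Stein inequality now gives $\operatorname{Var}(\operatorname{Tr}P)\le2\eta\,\mathbb EQ$. □

The next lemma shows that the bias can be read from distances between mean iterates. For the linear run with step size $\eta_i$, put $E_i=\|\bar w_{2m}-\bar w_m\|^2/\tau_i$. Define
$$F(k,j)=\sum_{i=k}^J\min\{1,\tau_i/\tau_j\}E_i,\qquad\omega_0=\omega\big([0,1/\tau_J)\big).$$

**Lemma 3.4.** *For $0\le k\le j\le J$,*
$$G(4\tau_k,\tau_j)\lesssim F(k,j)+\omega_0\lesssim G(\tau_k,\tau_j).$$

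*Proof.* Put $x_i=\tau_is$. We have $e^{-2x_i}\le(1-\eta_is)^m\le e^{-x_i}$. By (8) and (9), $E_i=\int\chi_i\,d\omega$ with
$$\frac{e^{-4x_i}\min\{1,x_i\}^2}{4x_i}\le\chi_i(s)\le x_ie^{-2x_i}.$$

For the first inequality, we compare integrands in three ranges.

- If $s\ge1/\tau_k$, the term $i=k$ of $F$ contributes at least $e^{-4\tau_ks}/(4\tau_js)$.
- If $1/\tau_J\le s<1/\tau_k$, choose $i\in(k,J]$ with $1\le x_i<2$. Then $\chi_i(s)\gtrsim1$ and $\min\{1,\tau_i/\tau_j\}\ge(1+\tau_js)^{-1}$.
- The range $s<1/\tau_J$ is covered by $\omega_0$.

For the second inequality, note that $\chi_i(s)\le e^{-\tau_ks}x_ie^{-x_i}$ when $i\ge k$. Since the $x_i$ form a geometric sequence,
$$\sum_ix_ie^{-x_i}\lesssim1,\qquad\sum_i\frac{\tau_i}{\tau_j}x_ie^{-x_i}=\frac1{\tau_js}\sum_ix_i^2e^{-x_i}\lesssim\frac1{\tau_js}.$$
Hence $F(k,j)\lesssim G(\tau_k,\tau_j)$. Finally, the integrand of $G(\tau_k,\tau_j)$ is at least $1/(2e)$ on $[0,1/\tau_J)$, which bounds $\omega_0$. □

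**Lemma 3.5.** *Let Assumptions 2.1 and 2.2 hold, let $1/n\le\lambda\le1$, and let $M\ge30\lambda^{-\theta}\log n$. There is an event $\Omega$, determined by the features, with $\mathbb P(\Omega^c)\lesssim1/n$, on which*
$$N(1/\lambda)\le8\mathcal N(\lambda)+4,\qquad A(1/\lambda)\le2R^2\lambda^{\min\{1,2r\}}. \tag{11}$$
*If $r>1/2$, then also*
$$\mathbb E\Big[\mathbf 1_\Omega\int e^{-s/\lambda}d\omega\Big]\lesssim\lambda^{2r}, \tag{12}$$
*with a constant depending on $r,R,C_0$.*

*Proof.* Write $\psi_i=\psi(\cdot,\nu_i)$ and $L_\lambda=L+\lambda I$. The operator $L_M$ is the average of the $\psi_i\otimes\psi_i$, each of which has mean $L$. Let $\Omega$ be the event that
$$L_\lambda\preceq2(L_M+\lambda I)\quad\text{and}\quad\operatorname{Tr}(L_ML_\lambda^{-1})\le2\mathcal N(\lambda)+1 .$$

The first condition is automatic if $\lambda\ge\|L\|$. Otherwise we use the operator Bernstein inequality [20, 25]. For independent centered self-adjoint $X_i$ with $\|X_i\|\le b$ and $\sum\mathbb EX_i^2\preceq V$, it states that
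$$\mathbb P\Big(\Big\|\sum X_i\Big\|\ge t\Big)\lesssim\frac{\operatorname{Tr}V}{\|V\|}\exp\Big(-\frac{t^2/2}{\|V\|+bt/3}\Big)\qquad\text{for }t\ge\|V\|^{1/2}+b/3 .$$
Take $X_i=M^{-1}L_\lambda^{-1/2}(L-\psi_i\otimes\psi_i)L_\lambda^{-1/2}$, $b=1/(M\lambda)$, $V=bLL_\lambda^{-1}$ and $t=1/2$. The failure probability is $\lesssim\lambda^{-1}e^{-M\lambda/10}\le n^{-2}$.

The trace in the second condition is an average of independent variables in $[0,1/\lambda]$ with mean $\mathcal N(\lambda)$. By the scalar Bernstein inequality, this condition fails with probability at most $e^{-3M\lambda/8}\le1/n$.

On $\Omega$, the operator $\mathcal R=\lambda(L_M+\lambda I)^{-1}$ satisfies $\mathcal R^2\preceq\mathcal R\preceq2\lambda L_\lambda^{-1}$. Together with Assumption 2.1, this proves (11).

For (12), computing the variance of an average gives, for any fixed $u$,
$$\mathbb E\|(L-L_M)u\|_\rho^2\le\frac{\langle u,Lu\rangle_\rho}M,\qquad\mathbb E\big[\mathbf 1_\Omega\|\mathcal R(L-L_M)u\|_\rho^2\big]\le\frac{2\lambda\mathcal N(\lambda)\|u\|_\rho^2}M. \tag{13}$$
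If $h=L^{r'}g_\rho$ with $0<r'\le1$ and $u=L_\lambda^{-1}h$, then
$$\mathcal Rh=\lambda u+\mathcal R(L-L_M)u,\qquad\|\lambda u\|_\rho\le R\lambda^{r'}. \tag{14}$$

Suppose that $1/2<r\le1$, and take $r'=r$. Split $u$ along the spectrum of $L$ at $s_0=\lambda^{1-\alpha}$. Apply the first bound of (13) to the part below $s_0$ and the second bound to the rest. Both contributions are $\lesssim s_0^{2r-1}/M\le\lambda^{2r}$. Since $\int e^{-s/\lambda}d\omega\lesssim\|\mathcal Rf_\rho\|_\rho^2$, we obtain (12).

Suppose that $r>1$. Write $r=p+r'$ with an integer $p\ge1$, so that $f_\rho=L^ph$. The identity
$$L^p-L_M^p=\sum_{i<p}L_M^i(L-L_M)L^{p-1-i}$$
and (13) give $\mathbb E\|f_\rho-L_M^ph\|_\rho^2\lesssim1/M$. Since $s^pe^{-s/(2\lambda)}\lesssim\lambda^{p+1}/(s+\lambda)$, (13) and (14) give
$$\mathbb E\|e^{-L_M/(2\lambda)}L_M^ph\|_\rho^2\lesssim\lambda^{2p}\Big(\lambda^{2r'}+\frac1{\lambda M}\Big).$$
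Both bounds are $\lesssim\lambda^{2r}$, because $M\ge\lambda^{-2r}$. □

## §4 Proof of main results

We first analyze Algorithm 1, then the tuning statistics, and then the selection rule. Privacy and the lower bound follow in the last two subsections.

### 4.1 Convergence analysis

The first proposition allows the clipping in Algorithm 1 to be active. Its proof puts all the noise into a linear process and regards that process as a small movement of the target.

**Proposition 4.1.** *There is an absolute constant $c_1>0$ with the following property. If $T\le n$, $\eta\le c_1\mu/\ell^2$ and $\tau=\eta T$, then for every fixed $w_0$ and $w$ the output of Algorithm 1 satisfies*
$$\mathbb E\|\hat f-f_\rho\|_\rho^2\lesssim\|Sw-f_\rho\|_\rho^2+\frac{\|w-w_0\|^2}\tau+N(\tau)\Big(\frac1T+\frac\tau{T^2\mu^2}\Big)+n^{-9}.$$

*Proof.* Let $v_t$ solve (6) with the records and the noise of Algorithm 1 and with labels $y_t-f_\rho(x_t)$. Its mean is zero. Define the functions
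$$q_t=S(v_t+Z_t),\qquad o_t=q_t-[q_t]_{1/2}.$$
Each coordinate of $Z_t$ has variance at most $(\ell+1)^3\sigma^2$. If $c_1$ is small, (10) gives $\|q_t(x)\|_{L^\ell}\le2^{-11}$ for every $x$. Therefore
$$\mathbb Eq_t(x)^2\le1,\qquad\mathbb Eo_t(x)^2\le\mathbb E|2q_t(x)|^\ell\le n^{-10}. \tag{15}$$
In this proof a bar over a function denotes its average over $0\le t<T$.

*Step 1: the averaged noise.* Summing (7) gives
$$\sum_{t<T}(v_t+Z_t)=\sum_{u<T}\Lambda^{T-1-u}Z_u+\eta\sum_{u<T}\Big(\sum_{k<T-1-u}\Lambda^k\Big)\zeta_u .$$
Consider an eigendirection of $C$ with eigenvalue $s$, and put $m_s=\sum_{k<T}(1-\eta s)^k$. By (9), $\eta sm_s\le\min\{1,\tau s\}$.

In this direction, the first sum has variance
$$\sigma^2\sum_d(d+1)^2\sum_{|I|=2^{-d}T}\Big(\sum_{u\in I}(1-\eta s)^{T-1-u}\Big)^2\le\sigma^2\sum_{d\ge0}(d+1)^22^{-d}Tm_s=12\sigma^2Tm_s .$$
Here we used that each inner sum is at most $|I|$ and that the inner sums at one level add up to $m_s$. The convergence of this series is the reason no logarithm appears.

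By (15), $\mathbb E\zeta_u\zeta_u^\top\preceq2C$, so the second sum has variance at most $2Ts\eta^2m_s^2$. Multiply both variances by $s/T^2$ and add over the eigenvalues. We obtain
$$\mathbb E\|\bar q\|_\rho^2\lesssim\frac{\sigma^2N(\tau)}{\eta T}+\frac{N(\tau)}T\lesssim N(\tau)\Big(\frac\tau{T^2\mu^2}+\frac1T\Big). \tag{16}$$

*Step 2: the remaining error.* Put $h=Sw-f_\rho$ and $d_t=w_t-v_t-w$. Define
$$f_t=S(w_t+Z_t),\qquad f_t^*=f_\rho+[q_t]_{1/2},\qquad e_t=f_t-f_t^*,\qquad g_t=[f_t]_2-f_t^* .$$
Evaluate all functions at $x_t$. Subtracting the two recursions gives
$$d_{t+1}=d_t-\eta(g_t-o_t)\phi_t,\qquad\langle d_t,\phi_t\rangle=e_t-h-o_t .$$

Let $\Phi$ be the convex function equal to $u^2/2$ for $|u|\le1/2$ and to $|u|/2-1/8$ otherwise. Since $|f_t^*|\le3/2$, the numbers $g_t$ and $e_t$ have the same sign, and $\min\{|e_t|,1/2\}\le|g_t|\le|e_t|$. Hence $g_te_t\ge\max\{g_t^2,\Phi(e_t)\}$. Using $\eta\le1/2$, we get
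$$\begin{aligned}\|d_t-\eta g_t\phi_t\|^2&\le\|d_t\|^2-2\eta g_te_t+2\eta g_t(h+o_t)+\eta^2g_t^2\\&\le\|d_t\|^2-\eta\Phi(e_t)+2\eta(h+o_t)^2 .\end{aligned}$$
Also,
$$\|d_{t+1}\|^2\le(1+1/T)\|d_t-\eta g_t\phi_t\|^2+(1+T)\eta^2o_t^2 .$$
Take expectations and iterate, using (15) and $(1+1/T)^T\le3$. Since $x_t$ is independent of $\mathcal F_t$,
$$\frac1T\sum_{t<T}\mathbb E\int\Phi(e_t)\,d\rho_{\mathcal X}\lesssim\frac{\|w-w_0\|^2}\tau+\|h\|_\rho^2+n^{-9}. \tag{17}$$

Finally, $\bar f-f_\rho=\bar e+\bar q-\bar o$ and $\hat f=[\bar f]_1$. Since $|f_\rho|\le1$,
$$(\hat f-f_\rho)^2\le\min\{4,(\bar e+\bar q-\bar o)^2\}\lesssim\Phi(\bar e)+\bar q^2+\bar o^2 .$$
Jensen's inequality and (15)–(17) finish the proof. □

From now on assume $n\mu\ge4\ell^{12}$. Write $N_j=N(\tau_j)$, $W_j=W(\tau_j)$ and $V_j=(N_j+\ell^{10})\kappa_j$. These sequences are nondecreasing, and the choices in step 1 give
$$m\asymp n/\ell^2,\qquad\eta_j\lesssim\mu\ell^{-10},\qquad\tau_j\kappa_j\le2\ell^{-12}. \tag{18}$$

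**Proposition 4.2.** *There are absolute constants $c_*\ge4$ and $c$ such that, with probability at least $1-1/n$, the following hold for all $0\le j\le J$:*
$$2D(2\tau_j)\le H_j\le c_*\big(W_j+\sqrt{\eta_jN_j}\big), \tag{19}$$
$$\hat N_j\kappa_j\asymp V_j, \tag{20}$$
$$|\hat E_j-E_j|\le\tfrac12E_j+c\kappa_j\big(\ell^8W_j^2+\ell^{-2}N_j\big). \tag{21}$$

*Proof.* Inequality (19) holds for $j=0$, since $D(2)^2\le2$ and $W\ge1$. Condition on the scales before $j$, and suppose that (19) holds at $j$. The $B$ repetitions at scale $j$ are then independent.

If a statistic lies in a fixed interval with probability at least $0.9$, Hoeffding's inequality shows that its median lies outside that interval with probability at most $e^{-0.32B}\le n^{-2}$. It therefore suffices to analyze one repetition and take a union bound. By Lemma 3.1, the two runs may be replaced by linear runs at a cost of $2n^{-8}$ in probability.

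*The clipping level.* The standard deviation of $b_3$ is $\lesssim\ell^{-10}H_j$. By Lemmas 3.1 and 3.2 and Chebyshev's inequality, with probability at least $0.9$,
$$\tfrac12D(2\tau_j)-\tfrac1{32}H_j\le\tilde D\le c_2\big(W_j+\sqrt{\eta_jN_j}\big)+\tfrac1{32}H_j .$$
The constant $c_2$ does not depend on $c_*$. Suppose that $\hat D_j$ satisfies these bounds.

If $\hat D_j\le H_j/16$, then $D(2\tau_j)\le3H_j/16$, so $2D(2\tau_{j+1})\le H_j=H_{j+1}$. Otherwise $H_{j+1}=2H_j\ge2D(2\tau_{j+1})$, and $H_{j+1}\le64c_2(W_j+\sqrt{\eta_jN_j})$. In both cases (19) holds at $j+1$, with $c_*=\max\{4,64c_2\}$.

*The effective dimension.* By Lemma 3.3 and Chebyshev's inequality, $|Q-\mathbb EQ|\lesssim\sqrt{N_j}$ with probability at least $0.95$. Since $N_j\le n$, this implies $\ell^{10}+\min\{Q_+,n\}\asymp\ell^{10}+N_j$. Allowing for the random replacement, $\tilde N\asymp N_j+\ell^{10}$ with probability at least $0.9$. This gives (20).

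*The increments.* Let $\bar\Delta$ and $\Gamma$ be the mean and covariance of $\Delta$, and put $\varsigma=9\eta_jH_j/\mu$. Without the Gaussian variables, $\tau_j\tilde E$ equals $\langle\Delta,\Delta'\rangle$. Expanding the squares gives $\mathbb E\tilde E=E_j$ and
$$\operatorname{Var}(\tau_j\tilde E)=2\bar\Delta^\top\Gamma\bar\Delta+\operatorname{Tr}\Gamma^2+\varsigma^2\big(\|\bar\Delta\|^2+\operatorname{Tr}\Gamma\big)+\varsigma^4/4 .$$
With $\vartheta=(\|\Gamma\|+\varsigma^2)/\tau_j$, it follows that $\operatorname{Var}\tilde E\le2\vartheta(E_j+\operatorname{Tr}\Gamma/\tau_j+\vartheta)$. Chebyshev's inequality and the arithmetic–geometric mean inequality show that, with probability at least $0.95$,
$$|\tilde E-E_j|\le\tfrac12E_j+c\big(\ell^4\vartheta+\ell^{-4}\operatorname{Tr}\Gamma/\tau_j\big).$$
We have $\Gamma\preceq2\Gamma_m+2\Gamma_{2m}$. Thus Lemma 3.2, (18) and (19) give
$$\vartheta\lesssim\ell^4\kappa_j\big(W_j^2+\ell^{-10}N_j\big),\qquad\operatorname{Tr}\Gamma/\tau_j\lesssim\ell^2\kappa_j\big(N_j+W_j^2\big).$$
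Substitution proves (21). □

**Proposition 4.3.** *Let $0\le k\le j\le J$. Suppose either that $k=0$ and $j\ge2$, or that*
$$D(\tau_k)^2\le\sqrt\ell\quad\text{and}\quad\tau_j\ge c_*\big(W_k+\sqrt{\eta_kN_k}\big)\tau_k .$$
*Then $\mathbb E\|\hat f_{priv}-f_\rho\|_\rho^2\lesssim G(\tau_k,\tau_j)+V_j$.*

*Proof.* The complement of the event in Proposition 4.2 contributes at most $4/n\lesssim V_j$. We work on that event. In both cases the pair $(k,j)$ is allowed in step 3, and $D(\tau_k)^2\le\sqrt\ell$. Put
$$G=G(\tau_k,\tau_j),\qquad F=F(k,j),\qquad\hat F=F(\hat k,\hat\jmath),\qquad j^+=\max\{j,\hat\jmath\}.$$
Since $G(\tau_k,\tau_{j^+})\le G$, (5) and (18) give
$$\kappa_{j^+}W_{j^+}^2\le3\sqrt\ell\,\kappa_{j^+}+4\ell^{-12}G. \tag{22}$$

Let $a_i$ and $\hat a_i$ be the coefficients of $E_i$ in $F$ and $\hat F$. They lie in $[0,1]$, and both equal one for $i\ge j^+$. The estimation errors at those scales therefore cancel when the two criteria are compared. By the minimality of $(\hat k,\hat\jmath)$ and by (21),
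$$\begin{aligned}\hat F+\hat N_{\hat\jmath}\kappa_{\hat\jmath}&\le F+\hat N_j\kappa_j+\sum_{i<j^+}|a_i-\hat a_i|\,|\hat E_i-E_i|\\&\le F+\hat N_j\kappa_j+\tfrac12(F+\hat F)+c\kappa_{j^+}\big(\ell^9W_{j^+}^2+\ell^{-1}N_{j^+}\big).\end{aligned}$$
By (22), the last term is $\lesssim G+\ell^{-1/2}(V_j+V_{\hat\jmath})$. For large $n$, (20) lets us absorb $V_{\hat\jmath}$ into the left side. Hence $\hat F+V_{\hat\jmath}\lesssim F+V_j+G$. Applying Lemma 3.4 to both pairs, and (22) once more, we obtain
$$G(4\tau_{\hat k},\tau_{\hat\jmath})+V_{\hat\jmath}+\kappa_{\hat\jmath}W_{\hat\jmath}^2\lesssim G+V_j. \tag{23}$$

Step 4 uses new records, so we may condition on steps 1–3. By (19) and Lemma 3.1, its initial run equals the linear run except with probability $n^{-8}$. Let $u$ be the last iterate of that linear run, and let $\bar u$ be its mean. By (4) and (8), there is a nonrandom $w$ such that
$$\|Sw-f_\rho\|_\rho^2+\|w-\bar u\|^2/\tau_{\hat\jmath}\le G(4\tau_{\hat k},\tau_{\hat\jmath}).$$
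Since $T\asymp n$ and $\hat k\le\hat\jmath$, Lemma 3.2 gives
$$\mathbb E\|u-\bar u\|^2/\tau_{\hat\jmath}\lesssim(N_{\hat\jmath}+W_{\hat\jmath}^2)/n .$$
The step size $\tau_{\hat\jmath}/T\le8\mu\ell^{-12}$ satisfies the condition of Proposition 4.1. That proposition, applied with this $w$, bounds the conditional error by a constant times the left side of (23). □

**Proof of Theorem 1.** Constants may now depend on $r,\alpha,R,C_0,\gamma$, and we may assume that $n$ is large in terms of them. Put $\lambda=\lambda_*$. Then $\lambda\ge1/n$, and $\lambda$ is at most a fixed negative power of $n$. Because $2r+\alpha>1$ and $n\mu\ge n^\gamma$, the product $\lambda n\mu$ is at least a fixed positive power of $n$. Thus every fixed multiple of $1/\lambda$ is eventually below $\tau_J$.

Condition on features in the event $\Omega$ of Lemma 3.5. Its complement contributes $O(1/n)=O(\lambda^{2r})$. Whenever $\tau_j\asymp1/\lambda$, (11) and the bound $\ell^{10}\lesssim\lambda^{-\alpha}$ give
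$$V_j\lesssim\frac{\lambda^{-\alpha}}n+\frac{\lambda^{-1-\alpha}}{(n\mu)^2}\lesssim\lambda^{2r}.$$

If $r\le1/2$, take $k=0$ and choose $j$ with $1/\lambda\le\tau_j<2/\lambda$. Then $G(\tau_k,\tau_j)\le A(1/\lambda)\lesssim\lambda^{2r}$, and Proposition 4.3 gives (3).

If $r>1/2$, choose $k$ with $1/\lambda\le\tau_k<2/\lambda$. By (11), $W_k\lesssim1$, so $D(\tau_k)^2\le\sqrt\ell$ for large $n$. Also,
$$\eta_kN_k\lesssim\ell^2\lambda^{-1-\alpha}/n\le\ell^2\lambda^{2r-1}\lesssim1 .$$
Proposition 4.3 therefore applies with $j=k+j_0$ for a constant $j_0$. Since $G(\tau_k,\tau_j)\le\int e^{-s/\lambda}d\omega$, averaging over the features and using (12) proves (3). □

**Proof of Theorem 2.** Choose $j$ with $\tau_j\le1/\lambda<2\tau_j$. Then $2\le j\le J$. We have $G(\tau_0,\tau_j)\le A(\tau_j)\le2\mathcal A_M(\lambda)$ and $N_j\le2\mathcal N_M(\lambda)$. Apply Proposition 4.3 with $k=0$. □

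### 4.2 Analysis of privacy protection

**Proof of Theorem 3.** We may assume that $n\mu\ge4\ell^{12}$. Then $\ell\ge14$ and $m\ge n/(140\ell^2)$, so every step size is at most $\mu/2$.

First consider a run (2) with $H\ge2$. An update with a common record multiplies the difference of two iterates by $I-\eta a\phi_t\phi_t^\top$ for some $a\in[0,1]$. This matrix has norm at most one. Replacing one record therefore changes each iterate by at most
$$2\eta(H+1)\le3\eta H. \tag{24}$$

The records are divided in advance into blocks, one for each execution of 2(a), one for each execution of 2(b), and one for step 4. Neighboring datasets differ in at most one block. Earlier releases have the same law for both datasets. Later releases are post-processing of the releases up to that block, with the other records held fixed. It is thus enough to prove privacy for one block, conditionally on earlier releases.

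*Case 1: step 2(a).* By (24), the three norms change by at most $6\eta_jH_j$, $6\eta_jH_j$ and $3\eta_jH_j$. Their joint Euclidean sensitivity is at most $9\eta_jH_j$. Lemma 1.1 gives the claim.

*Case 2: step 2(b).* Use the same $z_0$ and $U$ for both datasets. The two products of contractions differ by $\eta_j(ab^\top-a'b'^\top)$. The four vectors have norm at most one and do not depend on $z_0$. Hence $\mathbb E|Q-Q'|\le2\eta_j$.

The two rounded logarithms then differ with probability at most $3\eta_j\ell^{-10}$. After the random replacement, every possible value has probability at least $1/(20(\ell+2))$. All likelihood ratios are therefore at most
$$1+60(\ell+2)\ell^{-10}\eta_j\le e^\mu,$$
and Lemma 1.1 applies.

*Case 3: step 4.* Suppose that the changed record is used at time $t$ of Algorithm 1. Partition $\{t+1,\dots,T-1\}$ into a family $\mathcal J$ of dyadic intervals of distinct lengths, and condition on all $b_I$ with $I\notin\mathcal J$.

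The vectors $w_u+Z_u$ for $u\le t$ are now fixed and are the same for both datasets. The two values of $w_{t+1}$ are fixed and differ by at most $6\eta$. For $u\in I\in\mathcal J$, the vector $w_u+Z_u$ is the sum of $w_{t+1}+b_I$, the fixed noise, and the updates made strictly between times $t$ and $u$. Those updates depend only on common records and on earlier vectors $w_{u'}+Z_{u'}$.

By induction, the whole sequence $(w_u+Z_u)$ is the same function of $(w_{t+1}+b_I)_{I\in\mathcal J}$ for both datasets. Its Rényi divergence of order $a$ is at most
$$\frac a2\cdot\frac{36\eta^2}{\sigma^2}\sum_{d\ge0}\frac1{(d+1)^2}\le\frac{a\mu^2}2 .$$

If the changed record belongs to the initial run, (24) shows that $w_0$ changes by at most $6\tau_{\hat k}H_{\hat k}/T\le6\eta$. The same argument applies, with $\mathcal J$ consisting of the single interval $\{0,\dots,T-1\}$. This completes the proof of privacy.

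Step 2 reads $5mB(J+1)\le n/2$ records, and step 4 reads $2T\le n/2$. Each update costs $O(M)$. Algorithm 1 uses fewer than $2T$ noise vectors. Each is drawn and added to $Z_t$ when its interval begins, and is subtracted and discarded when the interval ends. At most $\ell+1$ are stored at once. The medians and step 3 take $O(\ell^3)=O(n)$ operations. □

### 4.3 The lower bound

We use the coupling form of Assouad's method; see [1].

**Proof of Theorem 4.** Let $\mathcal X=\{0,1,2,\dots\}$. Put $\psi(0,\nu)=0$ and $\psi(x,\nu)=\nu_x$ for $x\ge1$, where the $\nu_x$ are independent uniform signs. Then $K(x,x')=\mathbf 1\{x=x'\ne0\}$. Put
$$\lambda=\lambda_*\le1,\qquad d=\lfloor\lambda^{-\alpha}\rfloor,\qquad a=\tfrac14\lambda^{(2r+\alpha-1)/2}\le\tfrac14 .$$
Give mass $\lambda$ to each of the points $1,\dots,d$, and give the remaining mass to $0$. For $\xi\in\{\pm1\}^d$, let $y\in\{\pm1\}$ have conditional mean $a\xi_x$ at $1\le x\le d$, and mean zero at $0$.

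The only nonzero eigenvalue of $L$ is $\lambda$, with multiplicity $d$. Hence $\mathcal N(t)\le d\min\{1,\lambda/t\}\le t^{-\alpha}$. Moreover, $f_\rho$ lies in this eigenspace and $\|f_\rho\|_\rho^2=d\lambda a^2\le\lambda^{2r}$. Both assumptions hold.

Let $\xi$ and $\xi'$ differ in one coordinate. We show that the two laws of $\hat f$ are within total variation distance $1/2$.

- Suppose that $\lambda=n^{-1/(2r+\alpha)}$. The Kullback–Leibler divergence between the two samples is at most $4n\lambda a^2=1/4$, and Pinsker's inequality gives the claim.
- Suppose that $\lambda=(n\mu)^{-2/(2r+\alpha+1)}$. The samples can be coupled so that the expected number of differing records is $n\lambda a$. By privacy and Pinsker's inequality, changing one record moves the output law by at most $\mu/2$ in total variation. The total distance is at most $n\lambda a\mu/2=1/8$.

For uniformly random $\xi$, the sign of $\hat f(x)$ therefore differs from $\xi_x$ with probability at least $1/4$, for each $1\le x\le d$. Every such error contributes at least $\lambda a^2$ to $\|\hat f-f_\rho\|_\rho^2$. The average risk is at least $d\lambda a^2/4\ge\lambda^{2r}/128$. □
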